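# Minimal Edge Smoothing in Adaptive Multilevel Methods for the Maxwell Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the smoothing sets of the adaptive multilevel preconditioned Helmholtz–Jacobi–Davidson (PHJD) method of Liang, Xu and Zhang can be reduced. We assume a simple principal eigenvalue, shape-regular bisection meshes and a small coarse mesh size $h_0$, and we denote by $\rho$ the worst one-step convergence factor over all levels. If refinement adds $d$ discretely divergence-free unknowns, at least $d$ edge relaxations per cycle are necessary. We construct smoothers with at most $(1+\epsilon)d$ relaxations and $1-\rho\ge c/\log^2(1/\epsilon)$, provided $h_0\log^2(1/\epsilon)$ is small. Conversely, on sufficiently deep uniform hierarchies, every selection of at most $(1+\epsilon)d$ local relaxations satisfies $1-\rho\le C(\log\log(1/\epsilon)/\log(1/\epsilon))^2$. In particular, no selection of $d$ relaxations converges uniformly on these hierarchies. An unmodified hierarchical basis of the edge element space, however, does converge uniformly.

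## 1 Introduction

The resonances of a perfectly conducting cavity $\Omega\subset\mathbb R^3$, filled with a homogeneous medium, are described by

$$
\operatorname{curl}\operatorname{curl}u=\lambda u\ \text{ in }\Omega,\qquad \operatorname{div}u=0\ \text{ in }\Omega,\qquad n\times u=0\ \text{ on }\partial\Omega .
$$

Singular eigenfunctions call for adaptive edge element meshes. On such meshes a multilevel solver has linear cost only if it relaxes a limited set of unknowns on each level.

For Maxwell source problems, Hiptmair and Zheng [12] and Hiptmair, Wu and Zheng [10] prove uniform convergence of local multigrid. They relax the new degrees of freedom and their neighbours, both for edges and for nodal gradients. For the eigenvalue problem, Hiptmair and Neymeyr [9] and Liang and Xu [13] remove the gradients by a Helmholtz projection. Recently, Liang, Xu and Zhang [14] combine this projection with a local multilevel preconditioner that relaxes edges only, namely the new edges and the old edges whose supports have changed. They obtain a convergence factor independent of the mesh sizes and levels.

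Since the projection discards all gradients, the preconditioner of [14] only has to generate the edge element space modulo gradients. If refinement increases the dimension of this quotient by $d$, then $d$ relaxations are algebraically sufficient. It is natural to ask how close to this number a uniformly convergent method can come.

For nodal elements, relaxing only the new unknowns gives the hierarchical basis method. Its condition number grows quadratically with the number of levels in two dimensions (Yserentant [18]) and exponentially in three (Ong [16]). For edge elements, Hiptmair [7] uses a hierarchical decomposition to fix the gauge. A logarithmic loss for the canonical interpolation of Raviart–Thomas fields appears in Wohlmuth, Toselli and Widlund [17]. Balan, Casazza and Landau [1] thin out general frames to redundancy $1+\epsilon$, and the theorem of Batson, Spielman and Srivastava [2] does so with condition number $O(\epsilon^{-2})$ if the vectors may be reweighted. We are not aware of an earlier lower bound that covers every selection of local edge relaxations.

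In this paper, we prove the following results for a simple principal eigenvalue and a sufficiently fine coarse mesh. Here $\rho$ is the worst one-step factor over all levels.

- An interior bisection that splits $k$ faces contributes $k$ to $d$ and up to $3k+2$ relaxations to the smoother of [14]. Only $k+1$ of them are needed for uniform convergence. The relaxed functions then complete the coarse basis to a hierarchical basis.
- On every shape-regular bisection hierarchy, $(1+\epsilon)d$ relaxations give $1-\rho\ge c/\log^2(1/\epsilon)$ when $h_0\log^2(1/\epsilon)$ is small.
- On deep uniform hierarchies no selection does better, up to a factor $(\log\log(1/\epsilon))^2$. This factor disappears for selections that contain all face-splitting edges, as ours do.

Three ingredients are needed. First, modulo gradients, an omitted half of an edge can be replaced by its parent, which reduces the construction to a Hardy inequality on binary trees. Second, for an arbitrary selection we construct a residual that the smoother almost fails to see. It is a closed chain of edges with *integer* multiplicities, so it cannot spread out under refinement and retains energy on every scale. Third, both estimates must be transferred to the shifted, deflated and nonsymmetric cycle used in the eigensolver.

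Section 2 fixes the model problem and the meshes, and Section 3 describes the method with general smoothing sets. The main theorems are stated and proved in Section 4. One decomposition lemma is proved in the appendix.

## 2 Model problems and preliminaries

Let $\Omega$ be a bounded, simply connected Lipschitz polyhedron with connected boundary. Put $a(u,v)=(\operatorname{curl}u,\operatorname{curl}v)$ and $b(u,v)=(u,v)$, with associated (semi)norms $\|\cdot\|_a$ and $\|\cdot\|_b$, and let $\|\cdot\|_{\operatorname{curl}}^2=\|\cdot\|_a^2+\|\cdot\|_b^2$. We assume that the positive eigenvalues of $a(u,v)=\lambda b(u,v)$ in $H_0(\operatorname{curl};\Omega)$ satisfy $\lambda_1<\lambda_2$.

The *star* $\omega_E$ of an edge $E$ is the union of the closed tetrahedra containing it. *Bisecting* an edge $pq$ means halving all tetrahedra of its star at the midpoint $m$. This creates two *halves* $pm$, $mq$, and one *spoke* $my$ in every face $pqy$.

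Let $\mathcal T_0,\dots,\mathcal T_L$ be uniformly shape-regular conforming meshes, where $\mathcal T_l$ arises from $\mathcal T_{l-1}$ by bisecting edges with pairwise disjoint stars. Conforming newest vertex bisection takes this form after intermediate meshes are inserted [4]. So does conforming longest edge bisection with a fixed tie-breaking order, by treating the edges in decreasing order. The largest element diameter of $\mathcal T_l$ is $h_l$.

Edges contained in $\partial\Omega$ carry no unknowns and are omitted from all counts and sums. Let $\mathcal E_l$ be the set of the other edges of $\mathcal T_l$. The smoothing set $\tilde{\mathcal E}_l\subset\mathcal E_l$ of [14] consists of the edges

$$
pm,\quad mq,\quad my,\quad py,\quad qy \tag{2.1}
$$

belonging to the bisections of level $l$.

Let $V_l\subset H_0(\operatorname{curl};\Omega)$ be the lowest order edge element space and $S_l\subset H_0^1(\Omega)$ the linear nodal space. We write $v_{xy}$ for the line integral of $v$ from $x$ to $y$, and $w_{l,E}$ for the basis of $V_l$ dual to these integrals. Shape regularity gives

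$$
\|w_{l,E}\|_a^2\simeq|E|^{-1},\qquad \|w_{l,E}\|_b^2\simeq |E|,\qquad \|w_{l,E}\|_{L^\infty}\le C|E|^{-1}.
$$

Let $\varphi_m$ be the hat function of the new vertex. Comparing line integrals, we find

$$
w_{l-1,py}=w_{l,py}+\tfrac12w_{l,my},\qquad w_{l-1,qy}=w_{l,qy}+\tfrac12w_{l,my}, \tag{2.2}
$$

and, for $pq\in\mathcal E_{l-1}$,

$$
w_{l-1,pq}=\tfrac12(w_{l,pm}+w_{l,mq}),\qquad \nabla\varphi_m=w_{l,pm}-w_{l,mq}-\sum_yw_{l,my}. \tag{2.3}
$$

All other basis functions are unchanged. We write $v\equiv v'$ if $\operatorname{curl}v=\operatorname{curl}v'$. Then (2.3) yields

$$
w_{l,pm}\equiv w_{l-1,pq}+\tfrac12\sum_yw_{l,my},\qquad w_{l,mq}\equiv w_{l-1,pq}-\tfrac12\sum_yw_{l,my}. \tag{2.4}
$$

Let $X_l$ be the $b$-orthogonal complement of $\nabla S_l$ in $V_l$, and let $P_l:V_l\to X_l$ be the $b$-orthogonal (Helmholtz) projection. A bisection increases $\dim X_l$ by its number of spokes. Hence

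$$
d_L:=\dim X_L-\dim X_0
$$

is the total number of spokes.

The discrete eigenpairs in $X_l$ are $(\lambda_{k,l},u_{k,l})$, with $\|u_{k,l}\|_b=1$. Let $W_2^l$ be the orthogonal complement of $u_{1,l}$ in $X_l$, and let $Q_2^l:V_l\to W_2^l$ be the $b$-orthogonal projection.

We use two standard results. The first can be found in [3, 8, 15].

**Theorem 2.1.** *There is $s>1/2$ such that, for small $h_0$ and a suitable choice of signs,*

$$
|\lambda_{k,l}-\lambda_k|\le Ch_l^{2s}\quad(k=1,2),\qquad \|u_{1,l}-u_1\|_{\operatorname{curl}}\le Ch_l^s .
$$

*Moreover, for $v\in X_i$ and $i\le l$,*

$$
\|v\|_b\le C\|v\|_a,\qquad \|v-P_lv\|_b\le Ch_i^s\|v\|_a .
$$

The second is the discrete regular decomposition [11, Lemma 5.1], applied to $P_lv$; see also [12, Section 5.3].

**Theorem 2.2.** *For $v\in V_l$ there are $\tilde v\in V_l$ and $f\in S_l^3$ such that*

$$
v\equiv\tilde v+r_lf,\qquad \|h^{-1}\tilde v\|_b+\|\nabla f\|_{L^2}\le C\|v\|_a .
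$$

*Here $r_l$ is the edge interpolation operator and $h$ is the local mesh size.*

The constants $c,C>0$ and the smallness threshold for $h_0$ depend only on $\Omega$, the shape regularity and the damping factor $\gamma$ below.

## 3 The adaptive multilevel PHJD method with reduced smoothing

### 3.1 Local multilevel preconditioner

A *selection* is a family $\mathcal S=(\mathcal S_1,\dots,\mathcal S_L)$ with $\mathcal S_l\subset\tilde{\mathcal E}_l$. It may depend on the whole hierarchy. Its size $\#\mathcal S=\sum_l\#\mathcal S_l$ is the number of relaxations in one cycle on level $L$. We fix $0<\gamma\le1/4$ and write $\tilde a=a-\lambda b$ for a shift $\lambda$.

**Definition 3.1.** For a linear functional $z$ on $V_l$, define $B_lz=v_l$ as follows.

- **Step 1.** Find $v_0\in W_2^0$ with $\tilde a(v_0,v)=z(v)$ for all $v\in W_2^0$.
- **Step 2.** For $i=1,\dots,l$, put
$$
v_i=v_{i-1}+\gamma\sum_{E\in\mathcal S_i}\frac{z(w_{i,E})-\tilde a(v_{i-1},w_{i,E})}{\tilde a(w_{i,E},w_{i,E})}\,w_{i,E}.
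$$

For $\mathcal S_i=\tilde{\mathcal E}_i$ this is the preconditioner of [14].

### 3.2 Algorithm

Let $u\in X_l$ with $\|u\|_b=1$, and put $\lambda=a(u,u)$ and $z=-\tilde a(u,\cdot)$. One PHJD step adds $P_lB_lz$ to a search space containing $u$ and minimizes the Rayleigh quotient over the enlarged space. Let $\lambda^+$ be the minimum over $\operatorname{span}\{u,P_lB_lz\}$. The first step on a level produces exactly $\lambda^+$, and each later step produces a value in $[\lambda_{1,l},\lambda^+]$. We define

$$
\rho_l=\sup\left\{\frac{\lambda^+-\lambda_{1,l}}{\lambda-\lambda_{1,l}}:\ 0<\lambda-\lambda_{1,l}\le h_0\right\},\qquad \rho(\mathcal S)=\max_{1\le l\le L}\rho_l .
$$

**Remark 3.2.** Suppose that level $l-1$ is left with an eigenvalue error of at most $h_0/2$. By Theorem 2.1, the projected starting vector on level $l$ has error at most $h_0/2+Ch_0^{2s}\le h_0$. Thus $\rho(\mathcal S)$ bounds the error reduction in every step of the adaptive loop.

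## 4 Convergence analysis

We first state the two main results.

**Theorem 4.1.** *Let $h_0$ be sufficiently small.*

*(i) Select every spoke, and one half of every bisected interior edge, on the level where it is created. Then $\#\mathcal S=\dim V_L-\dim V_0$ and $1-\rho(\mathcal S)\ge c$.*

*(ii) Let $0<\epsilon\le1/16$ and $h_0\log^2(1/\epsilon)\le c$. There is a selection containing every spoke on its level of creation such that*

$$
\#\mathcal S\le(1+\epsilon)d_L,\qquad 1-\rho(\mathcal S)\ge\frac{c}{\log^2(1/\epsilon)} .
$$

We call the hierarchy *uniform with $J$ sweeps* if $\mathcal T_0$ is quasi-uniform and the levels form $J$ consecutive groups, called sweeps, with the following property: each sweep has at most $C_0$ levels and halves every tetrahedron exactly once. For such hierarchies the constants may also depend on $C_0$ and on the quasi-uniformity.

An example is longest edge bisection of a Kuhn mesh of cubes. The sweeps bisect space diagonals, face diagonals and cube edges in turn, and a greedy colouring splits each sweep into boundedly many levels with disjoint stars.

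**Theorem 4.2.** *Let $h_0$ be sufficiently small. If $\#\mathcal S<d_L$, then $\rho(\mathcal S)=1$.*

*Let further $0<\epsilon\le1/16$, and let the hierarchy be uniform with $J\ge\log_2(1/\epsilon)$ sweeps. Then every selection with $\#\mathcal S\le(1+\epsilon)d_L$ satisfies*

$$
1-\rho(\mathcal S)\le C\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^2. \tag{4.1}
$$

*If the selection also contains every spoke on its level of creation, then*

$$
1-\rho(\mathcal S)\le \frac{C}{\log^2(1/\epsilon)}. \tag{4.2}
$$

**Remark 4.3.** Take $\epsilon=2^{-J}$ with $J\ge4$. On uniform hierarchies, every selection of the minimal size $d_L$ then has $1-\rho(\mathcal S)\le C(\log L/L)^2$, however fine the coarse mesh is. On the other hand, by (2.2) and (2.3), the functions selected in Theorem 4.1(i) complete a basis of $V_0$ to a basis of $V_L$. They are redundant only modulo gradients, and this redundancy suffices.

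**Remark 4.4.** Theorem 4.2 concerns the worst-case one-step factor, maximized over the levels, each of which uses the initial part of the same selection. It does not bound the total iteration count of the unrestarted Davidson process. Nor does it treat selections that are required to work only on the final level. We count relaxations only, and the Helmholtz projection is exact, as in the analysis of [14]. We do not know whether the double logarithm in (4.1) can be removed.

### 4.1 Reduction to a frame bound

For $\alpha=(l,E)$ with $E\in\tilde{\mathcal E}_l$, put $\psi_\alpha=w_{l,E}/\|w_{l,E}\|_a$. Let $\mathcal I(r)$ be the set of these indices with $r/2<|E|\le r$. The first lemma is a version of the classical strengthened Cauchy–Schwarz inequality (cf. [18, 10]).

**Lemma 4.5.**

*(a) A ball of radius $r$ meets the support of $\psi_\alpha$ for at most $C$ indices $\alpha\in\mathcal I(r)$.*

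*(b) Let $v\in V_i$, and suppose that all elements of $\mathcal T_i$ in the support of $v$ have diameter comparable to $R$. For $r\le CR$,*

$$
\sum_{\alpha\in\mathcal I(r)}a(v,\psi_\alpha)^2\le C\,\frac rR\,\|v\|_a^2 .
$$

*(c) The matrices $(|a(\psi_\alpha,\psi_\beta)|)$ and $(|b(\psi_\alpha,\psi_\beta)|)$ have spectral norms at most $C$ and $Ch_0^2$, respectively.*

*Proof.* (a) Each $E\in\tilde{\mathcal E}_l$ is an edge of a tetrahedron created on level $l$. The tetrahedra in question have volumes comparable to $r^3$ and lie in a ball of radius $Cr$. Any two are nested or have disjoint interiors, and bisection halves the volume. Hence their overlap is bounded, and so is their number. Each accounts for at most six indices.

(b) Let $T\in\mathcal T_i$ lie in the support of $v$. Since $\int_\Omega\operatorname{curl}\psi_\alpha=0$, the integral $\int_T\operatorname{curl}\psi_\alpha$ vanishes unless the support of $\psi_\alpha$ meets $\partial T$. By (a), this happens for at most $C(R/r)^2$ indices. Each integral is bounded by $Cr^{3/2}$, so

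$$
\sum_{\alpha\in\mathcal I(r)}\Big|\int_T\operatorname{curl}\psi_\alpha\Big|^2\le C\,\frac rR\,|T| .
$$

The claim follows because $\operatorname{curl}v$ is constant on $T$ and each support meets boundedly many such $T$.

(c) Group the indices into the classes $\mathcal I(2^{-j}h_0)$. For $r\le R$, consider the block $\mathcal I(R)\times\mathcal I(r)$ of the first matrix. Its rows have squared norm at most $Cr/R$ by (b), and its columns have at most $C$ nonzero entries by (a). Its norm is therefore at most $C(r/R)^{1/2}$, and these bounds are summable. For the second matrix, (a) gives

$$
\Big\|\sum_{\alpha\in\mathcal I(r)}|x_\alpha||\psi_\alpha|\Big\|_{L^2}\le Cr|\mathbf x|,
$$

which we sum over $r=2^{-j}h_0$. ∎

For a functional $z$ on $V_l$ that vanishes on $\nabla S_l$, define

$$
\|z\|_i=\sup_{0\ne v\in X_i}\frac{z(v)}{\|v\|_a}\quad(i\le l),\qquad 
[z]_l^2=\|z\|_0^2+\sum_{i=1}^l\sum_{E\in\mathcal S_i}z(\psi_{i,E})^2 .
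$$

**Lemma 4.6.** *Let $h_0$ be sufficiently small.*

*(a) If $\|z\|_l^2\le\Lambda[z]_l^2$ for all such $z$, and $h_0\Lambda\le c$, then $1-\rho_l\ge c/\Lambda$.*

*(b) If $z\neq0$ vanishes on $\nabla S_l+V_i$ for some $i<l$, then*

$$
1-\rho_l\le C\left(\frac{[z]_l^2}{\|z\|_l^2}+h_i\right).
$$

*(c) If $\#\mathcal S<d_L$, then $\rho_L=1$.*

*Proof.* Let $F$ map a coefficient vector $\mathbf x=(\mathbf x_0,\dots,\mathbf x_l)$ to the corresponding combination of an $a$-orthonormal basis of $W_2^0$ and of the selected functions $\psi_{i,E}$, $i\le l$. For $v\in W_2^0$ we have $b(v,u_{1,l})=b(v,u_{1,l}-u_{1,0})$. Hence Theorem 2.1 and Lemma 4.5(c) give

$$
\|F\mathbf x\|_{\operatorname{curl}}\le C|\mathbf x|,\qquad \|(I-Q_2^l)F\mathbf x\|_b\le Ch_0^{1/2}|\mathbf x| . \tag{4.3}
$$

Let $0\le\lambda-\lambda_{1,l}\le h_0$, and let $G=(G_{ij})$ be the matrix of $\tilde a(F\cdot,F\cdot)$, partitioned by levels. Define the block lower triangular matrix $N$ by

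$$
N_{ij}=G_{ij}\ \ (i>j),\qquad N_{00}=G_{00},\qquad N_{ii}=\gamma^{-1}\operatorname{diag}G_{ii}\ \ (i\ge1).
$$

Definition 3.1 is forward substitution for $N$. Thus $B_lz=FN^{-1}\mathbf y$, where $\mathbf y$ is determined by $\mathbf y\cdot\mathbf x=z(F\mathbf x)$. We have

$$
2\mathbf x^TN\mathbf x=\tilde a(F\mathbf x,F\mathbf x)+\mathbf x_0^TG_{00}\mathbf x_0+\sum_{i\ge1}\mathbf x_i^T(2N_{ii}-G_{ii})\mathbf x_i .
$$

The first term is at least $-Ch_0|\mathbf x|^2$, by (4.3) and the positivity of $\tilde a$ on $W_2^l$. The spectral gap gives $G_{00}\ge cI$. For $i\ge1$ we have $G_{ii}\le6I$, since a tetrahedron has six edges, while $2N_{ii}\ge8(1-Ch_0^2)I$. Together with Lemma 4.5(c) and (4.3), this shows

$$
\mathbf x^TN\mathbf x\ge c|\mathbf x|^2,\qquad \|N\|\le C . \tag{4.4}
$$

The same two bounds, with other constants, follow for $N^{-1}$.

(a) Let $u,\lambda,z$ be as in Section 3.2, and put $\delta=\lambda-\lambda_{1,l}$ and $e=Q_2^lu$. Then $\delta\le\|e\|_a^2$ and $-z(e)=\tilde a(e,e)\ge c\|e\|_a^2$. Hence $\|z\|_l^2\ge c\delta$. Since $|z(u_{1,l})|\le\delta\le h_0^{1/2}\delta^{1/2}$, Theorem 2.1 gives $|z(u_{1,0})|\le Ch_0^{1/2}\|z\|_l$. Therefore

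$$
\|z\|_l^2\le\Lambda[z]_l^2=\Lambda\left(|\mathbf y|^2+\frac{z(u_{1,0})^2}{\lambda_{1,0}}\right)\le\Lambda|\mathbf y|^2+Ch_0\Lambda\|z\|_l^2,
$$

and so $|\mathbf y|^2\ge c\delta/\Lambda$.

For $t=P_lB_lz$, (4.3) and (4.4) give $z(t)\ge c|\mathbf y|^2$ and $\|t\|_{\operatorname{curl}}\le C|\mathbf y|\le C$. For a small fixed $\mu>0$,

$$
\tilde a(u+\mu t,u+\mu t)=-2\mu z(t)+\mu^2\tilde a(t,t)\le-c|\mathbf y|^2 .
$$

As $\|u+\mu t\|_b\le C$, we obtain $\lambda^+\le\lambda-c\delta/\Lambda$.

(b), (c) The form $\langle\cdot,\cdot\rangle=a-\lambda_{1,l}b$ is an inner product on $W_2^l$, and its norm $|\cdot|_*$ is equivalent to $\|\cdot\|_a$. Put $\hat F=Q_2^lF$ and $M=\hat FN^{-1}\hat F^*$, where $N$ is taken at $\lambda=\lambda_{1,l}$ and the adjoint refers to $\langle\cdot,\cdot\rangle$.

Fix $e\in W_2^l$ with $Me\ne0$. Start from the normalization $u_\mu$ of $u_{1,l}+\mu e$, and let $\mu\to0$. Then $\lambda=\lambda_{1,l}+O(\mu^2)$. The new search direction divided by $\mu$, denoted by $t_\mu$, converges to a vector whose component in $W_2^l$ is $-Me$. The normalized Ritz vector $\xi u_\mu+\eta t_\mu$ tends to $u_{1,l}$ up to sign, so $|\xi|\to1$. Moreover,

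$$
\lambda^+-\lambda_{1,l}=|\xi Q_2^lu_\mu+\eta Q_2^lt_\mu|_*^2\ge\xi^2(\lambda-\lambda_{1,l})\sin^2\angle(e,Q_2^lt_\mu).
$$

Passing to the limit gives

$$
1-\rho_l\le\frac{\langle Me,e\rangle^2}{|Me|_*^2\,|e|_*^2}. \tag{4.5}
$$

Let $|e_1|_*=1$ and $\tau>|\hat F^*e_1|$. Let $e_2$ be the normalization of $Q_2^lv$, where $v$ is one of the basis vectors of $W_2^0$. Then $|\hat F^*e_2|\ge|Q_2^lv|_*\ge c$, so (4.4) gives $|Me_2|_*\ge\langle Me_2,e_2\rangle\ge c$. For $e=e_1+C_1\tau e_2$, with $C_1$ a large constant and $\tau\le1/(2C_1)$, we obtain

$$
|e|_*\ge\tfrac12,\qquad |Me|_*\ge\tau,\qquad |\langle Me,e\rangle|\le C|\hat F^*e|^2\le C\tau^2 .
$$

By (4.5), $1-\rho_l\le C\tau^2$, and this is trivial for larger $\tau$. Consequently

$$
1-\rho_l\le C\,\frac{|\hat F^*e_1|^2}{|e_1|_*^2}\qquad\text{for all }0\ne e_1\in W_2^l. \tag{4.6}
$$

If $\#\mathcal S<d_L$ and $l=L$, then $\hat F^*$ has a nontrivial kernel. This proves (c).

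For (b), normalize $\|z\|_l=1$. Then $|z(u_{1,l})|=|z(u_{1,l}-u_{1,i})|\le Ch_i^{1/2}$. Let $e_1$ represent $z$ on $W_2^l$. We have $|e_1|_*\ge c$ and

$$
\langle e_1,v\rangle=z(v)-z(u_{1,l})\,b(v,u_{1,l})\qquad\text{for all }v\in V_l .
$$

Hence $|\hat F^*e_1|\le[z]_l+Ch_i^{1/2}$, and (4.6) applies. ∎

### 4.2 Construction of small smoothing sets

For $E\in\mathcal E_0\cup\dots\cup\mathcal E_L$, let $w_E$ be its basis function on the first level containing $E$. By Lemma 4.5(a), an edge belongs to $\tilde{\mathcal E}_l$ for boundedly many $l$. Iterating (2.2), we get

$$
w_{l,E}=w_E+\sum_{E'}\pm\tfrac12w_{E'} , \tag{4.7}
$$

where the sum contains at most $C$ spokes $E'$, all with $|E'|\simeq|E|$. A given spoke occurs for at most two edges $E$.

**Lemma 4.7.** *For $v\in V_l$ there are $v_0\in V_0$ and numbers $x_E$, $E\in\mathcal E_0\cup\dots\cup\mathcal E_l$, such that*

$$
v\equiv v_0+\sum_Ex_Ew_E,\qquad \|v_0\|_a^2+\sum_E\frac{x_E^2}{|E|}\le C\|v\|_a^2 .
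$$

The proof is given in the appendix.

Regard the two halves of a bisected edge as its children, with the inherited orientation. The edges of all levels then form a binary forest whose roots are the coarse edges and the spokes. Mark some halves and cut each marked edge from its parent. Let $n_j$ be the largest number of $j$-th generation descendants that an edge has within its own component.

**Lemma 4.8.** *Select the spokes and the marked halves on their levels of creation. Then $\|z\|_l^2\le\Lambda[z]_l^2$ on every level, with*

$$
\Lambda=C\Big(\sum_{j\ge0}(2^{-j}n_j)^{1/2}\Big)^2 .
$$

*Proof.* Let $E$ be a half with parent $\hat E$. By (2.4) and (4.7),

$$
w_E\equiv w_{\hat E}+\eta_E ,
$$

where $\eta_E$ is a sum of at most $C$ terms $\pm\frac12w_{E'}$ over spokes with $|E'|\simeq|E|$. Each spoke occurs in at most six of the $\eta_E$.

Take the decomposition of Lemma 4.7. Let $Y_E$ be the sum of the coefficients of $E$ and of its descendants in the same component. Substituting from the leaves upwards, we obtain

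$$
\sum_Ex_Ew_E\equiv\sum_{E\text{ root of a component}}Y_Ew_E+\sum_{\text{other }E}Y_E\eta_E .
$$

The right-hand side contains only coarse basis functions and selected functions of levels at most $l$.

Write $Y_E=\sum_jY_E^{(j)}$ according to generations. A $j$-th generation descendant of $E$ has length $2^{-j}|E|$, and each edge has at most one $j$-th ancestor. The Cauchy–Schwarz inequality gives

$$
\sum_E\frac{(Y_E^{(j)})^2}{|E|}\le2^{-j}n_j\sum_E\frac{x_E^2}{|E|}.
$$

Summing over $j$ with the triangle inequality yields $\sum_EY_E^2/|E|\le C\Lambda\|v\|_a^2$. After absorbing the coarse terms into $v_0$, we have

$$
v\equiv v_0'+\sum_{\alpha\text{ selected}}c_\alpha\psi_\alpha,\qquad \|v_0'\|_a^2+\sum_\alpha c_\alpha^2\le C\Lambda\|v\|_a^2 .
$$

Applying $z$ and adjusting the constant in $\Lambda$ proves the lemma. ∎

**Proof of Theorem 4.1.** For (i), mark one child of every bisected edge. Then $n_j\le1$, so $\Lambda\le C$. The number of marks is $\dim S_L-\dim S_0$, which gives the stated size.

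For (ii), let $n=\lceil1/\epsilon\rceil$. Traverse the forest from the leaves upwards. Mark a half whenever the part of its subtree still attached to it, including itself, has at least $n$ edges.

Every resulting component has at most $2n-1$ edges. Thus $n_j\le\min\{2^j,2n\}$ and $\Lambda\le C\log^2(1/\epsilon)$. The components with marked roots are disjoint, and each contains at least $n$ halves. An interior bisection creates two halves and at least three spokes, so there are at most $d_L$ halves. Hence there are at most $d_L/n\le\epsilon d_L$ marks.

In both cases Lemma 4.6(a) completes the proof. ∎

### 4.3 The lower bound

We identify a chain of oriented edges with the functional that integrates along it. For a bisection $pq$ of level $l$ and a spoke $my$, define

$$
\zeta_y(v)=2v_{my}-v_{py}-v_{qy}+v_{pm}-v_{mq}.
$$

This is the sum of the boundaries of the triangles $pmy$ and $qmy$. It is a closed integer chain, so it annihilates gradients. It also annihilates $V_{l-1}$, because $v_{pm}=v_{mq}$ and $2v_{my}=v_{py}+v_{qy}$ on that space.

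Let the bisection have $k$ spokes, and let $\mathcal S_{pq}$ be the set of selected edges among (2.1). Consider the matrix

$$
Z_{pq}=\big(\zeta_y(w_{l,E})\big)_{E\in\mathcal S_{pq},\,y}.
$$

Its row is $2\mathbf e_y$ for $E=my$, $-\mathbf e_y$ for $E=py$ or $qy$, and $\pm(1,\dots,1)$ for a half. We call the bisection

- *deficient* if $Z_{pq}$ has a nontrivial kernel,
- *tight* if $Z_{pq}$ is square and invertible,
- *redundant* otherwise, in which case $\#\mathcal S_{pq}\ge k+1$.

The next lemma is the source of the obstruction.

**Lemma 4.9.** *Let $z$ be a closed integer chain of $\mathcal T_{l-1}$, and let $pq$ be a tight bisection of level $l$. There are integers $t_y$ such that $z+\sum_yt_y\zeta_y$ vanishes on $w_{l,E}$ for all $E\in\mathcal S_{pq}$.*

*Proof.* After subdivision, $z$ is an integer chain of $\mathcal T_l$ containing no spoke of level $l$. The system for $(t_y)$ has a unique solution. The equation of a spoke reads $2t_y=0$. The equation of $py$ or $qy$ prescribes an integer value of $t_y$. The equation of a half prescribes an integer value of $\sum_yt_y$.

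By invertibility, at most one equation is of the last kind, and the others involve distinct unknowns. Hence all $t_y$ are integers. ∎

**Proof of Theorem 4.2.** The first assertion is Lemma 4.6(c). For the others, put

$$
K=\lfloor\tfrac13\log_2(1/\epsilon)\rfloor,\qquad H=2^{-(J-K)/3}h_0 .
$$

Then $J\ge3K$ and $\epsilon\le2^{-3K}$. The mesh size before the last $K$ sweeps is comparable to $H$, and $H\le2^{-2K/3}$. We may assume that $K$ is large, since otherwise the estimates hold after enlarging $C$.

**Step 1. Deficient bisections.** Suppose that a bisection of a level $l$ in the last $2K$ sweeps is deficient. A kernel vector of $Z_{pq}$ gives $z=\sum_yt_y\zeta_y\ne0$, which vanishes on $\nabla S_l+V_{l-1}$. Since the stars of level $l$ are disjoint, $[z]_l=0$. Lemma 4.6(b) gives

$$
1-\rho_l\le Ch_{l-1}\le C2^{-K/3},
$$

which is stronger than (4.1) and (4.2). From now on, we assume that no bisection in these sweeps is deficient.

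**Step 2. A ball without redundancy.** We have $d_L\le C2^KH^{-3}$, and the first $J-2K$ sweeps create at most $C2^{-K}H^{-3}$ spokes. The number of redundant bisections in the last $2K$ sweeps is therefore at most

$$
\epsilon d_L+C2^{-K}H^{-3}\le C2^{-K}H^{-3}.
$$

For each level in the last $K$ sweeps, take the largest diameter of a bisected star. The sum of these diameters is less than $C_2H$, with $C_2$ independent of $K$. The domain contains at least $cH^{-3}$ disjoint balls of radius $C_2H$. For large $K$, one of these balls, say $D$, contains no midpoint of a redundant bisection of the last $K$ sweeps.

**Step 3. A nearly invisible chain.** Number the last $K$ sweeps by $g=1,\dots,K$. Let $U_g$ be the edge element space after sweep $g$, and $U_0$ the space before these sweeps. In sweep 1, choose a bisection whose star contains the centre of $D$. Let $l_0$ be its level, and start with one of its chains $\zeta_{y_0}$.

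On each later level, apply Lemma 4.9 to every bisection whose star meets the current chain. By the choice of $C_2$, all these stars lie in $D$, so the bisections are tight. Corrections on the same level do not interact, and they do not change the functional on earlier spaces. We arrive at a closed integer chain $z$ of $\mathcal T_L$ such that

$$
z|_{U_0}=0,\qquad z(w_{l,E})\in\mathbb Z\ \text{ for all }l,E,\qquad z(w_{l,E})=0\ \text{ for }E\in\mathcal S_l,\ l\neq l_0 .
$$

On level $l_0$ at most five values are nonzero, and they are bounded by 2. Thus

$$
[z]_L^2\le CH. \tag{4.8}
$$

**Step 4. Energy on every scale.** Let $v$ be the level-$l_0$ basis function of the spoke used in $\zeta_{y_0}$. Then $z(v)=2$ and $\|v\|_{L^\infty}\le C/H$. The coefficients of $v$ in the edge basis $\{w\}$ of $U_g$, $g\ge1$, are therefore bounded by $C2^{-g/3}$. Since the numbers $z(w)$ are integers,

$$
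2\le C2^{-g/3}\sum_w|z(w)|\le C2^{-g/3}\sum_wz(w)^2\le\frac CH\sum_w\frac{z(w)^2}{\|w\|_a^2}. \tag{4.9}
$$

Choose $v_g\in U_g$ with $a(v_g,\cdot)=z$ on $U_g$, taking $v_0=0$. Put $\sigma_g=v_g-v_{g-1}$, which is $a$-orthogonal to $U_{g-1}$. Let $\vartheta=2^{-1/6}$. For $i\le g$, Lemma 4.5(b) gives

$$
\Big(\sum_\psi a(\sigma_i,\psi)^2\Big)^{1/2}\le C\vartheta^{g-i}\|\sigma_i\|_a . \tag{4.10}
$$

Here $\psi$ may range over the selected functions of sweep $g$, or over the normalized basis of $U_g$. Indeed, both families consist of functions $\psi_\alpha$ with edge lengths comparable to $2^{-g/3}H$. Combining (4.9) and (4.10), we get

$$
H^{1/2}\le C\sum_{i=1}^g\vartheta^{g-i}\|\sigma_i\|_a,\qquad g=1,\dots,K. \tag{4.11}
$$

**Step 5. Weighting the scales.** We use weights in the scale variable, in the manner of Combes and Thomas [5]. For positive numbers $\chi_g$ with $\chi_1=1$, define

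$$
\tilde z=a\Big(\sum_{g=1}^K\chi_g\sigma_g,\ \cdot\Big).
$$

This functional vanishes on $\nabla S_L+U_0$, and $\|\tilde z\|_L^2=\sum_g\chi_g^2\|\sigma_g\|_a^2$. For $\psi\in U_g$,

$$
\tilde z(\psi)=\chi_gz(\psi)+\sum_{i<g}(\chi_i-\chi_g)\,a(\sigma_i,\psi).
$$

On selected functions, $z$ is nonzero only in sweep 1. Hence (4.8) and (4.10) imply

$$
[\tilde z]_L^2\le CH+C\sum_{g=1}^K\Big(\sum_{i<g}|\chi_g-\chi_i|\,\vartheta^{g-i}\|\sigma_i\|_a\Big)^2 . \tag{4.12}
$$

Take $\chi_g=e^{\beta(g-1)}$ with $\beta=(\log K)/(K-1)$. Then $\chi_K=K$, and $e^\beta\vartheta\le\vartheta^{1/2}$ for large $K$. Multiplying (4.11) for $g=K$ by $\chi_K$ gives

$$
KH^{1/2}\le C\sum_i\vartheta^{(K-i)/2}\chi_i\|\sigma_i\|_a\le C\|\tilde z\|_L .
$$

Also $|\chi_g-\chi_i|\le\beta(g-i)e^{\beta(g-i)}\chi_i$. Young's convolution inequality turns (4.12) into

$$
[\tilde z]_L^2\le CH+C\beta^2\|\tilde z\|_L^2\le C\Big(\frac{\log K}{K}\Big)^2\|\tilde z\|_L^2 .
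$$

Lemma 4.6(b) and $H\le2^{-2K/3}$ now prove (4.1).

**Step 6. Selections containing the spokes.** In this case a tight bisection selects exactly its spokes. All corrections in Step 3 vanish, so $z$ is the fixed chain $\zeta_{y_0}$. Each of the at most $C_0K$ remaining levels creates edges on this chain of total length at most $CH$. By Lemma 4.7,

$$
\sum_g\|\sigma_g\|_a^2=\|z\|_L^2\le C\sum_E|E|\,z(w_E)^2\le CKH .
$$

Take $\chi_g=g$. Then (4.12) gives $[\tilde z]_L^2\le CKH$. Since $g\le i(1+g-i)$ for $1\le i\le g$, (4.11) and Young's inequality give

$$
H\sum_{g=1}^Kg^2\le C\|\tilde z\|_L^2 .
$$

Thus $[\tilde z]_L^2\le CK^{-2}\|\tilde z\|_L^2$, and Lemma 4.6(b) proves (4.2). ∎

## Appendix A. The proof of Lemma 4.7

Take $\tilde v$ and $f$ from Theorem 2.2, and extend $f$ by zero to $\mathbb R^3$. For an interior edge $E=xy$ of any level, let $D_E$ be the ball of radius $\kappa|E|$ about its midpoint. By shape regularity, a fixed small $\kappa$ ensures $D_E\subset\omega_E$ on every level containing $E$. Define

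$$
\ell_E(f)=(y-x)\cdot\frac1{|D_E|}\int_{D_E}f,\qquad \Pi_if=\sum_{E\in\mathcal E_i}\ell_E(f)\,w_{i,E},
$$

and put $\ell_E=0$ for boundary edges. The functional $\ell_E$ does not depend on the level. For interior edges it equals the line integral on affine fields. We split

$$
v\equiv\Pi_0f+\sum_{i=1}^l(\Pi_if-\Pi_{i-1}f)+(\tilde v+r_lf-\Pi_lf). \tag{A.1}
$$

**The first term.** Let $T\in\mathcal T_0$, and consider the union of the stars of its edges. If all edges of $T$ are interior, $\Pi_0$ reproduces constants on $T$, and we apply the Poincaré inequality on this patch. Otherwise the patch contains a boundary face, on which $f=0$, and we apply the Friedrichs inequality. Summation gives $\|\Pi_0f\|_a\le C\|\nabla f\|_{L^2}$.

**The last term.** Since $f$ is piecewise linear on $\mathcal T_l$, for $E=xy\in\mathcal E_l$ we have

$$
|f_{xy}-\ell_E(f)|\le C|E|^2\|\nabla f\|_{L^\infty(\omega_E)}\le C|E|^{1/2}\|\nabla f\|_{L^2(\omega_E)} .
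$$

By Theorem 2.2, the last term of (A.1) is therefore $\sum_E\xi_Ew_{l,E}$ with $\sum_E\xi_E^2/|E|\le C\|v\|_a^2$. Formula (4.7) brings it into the required form.

**The increments.** The difference $\Pi_if-\Pi_{i-1}f$ has zero line integrals on all old edges. A bisection $pq$ contributes a combination $\Delta_{pq}(f)$ of the functions $w_{pm}$, $w_{mq}$, $w_{my}$, with coefficients

$$
\ell_{pm}(f)-\tfrac12\ell_{pq}(f),\qquad \ell_{mq}(f)-\tfrac12\ell_{pq}(f),\qquad \ell_{my}(f)-\tfrac12\ell_{py}(f)-\tfrac12\ell_{qy}(f).
$$

Let $D$ be a ball about $m$, of radius $C|pq|$, that contains all balls $D_E$ involved and the $|pq|$-neighbourhood of $\omega_{pq}$. Let $\pi$ be the best affine approximation of $f$ in $L^2(D)$, and put $\theta_{pq}=\|f-\pi\|_{L^2(D)}$. Each $\ell_E$ involved has norm at most $C|pq|^{-1/2}$ on $L^2(D)$.

Suppose first that $\omega_{pq}$ does not meet $\partial\Omega$. Write $\pi=\mathbf a+\mathbf b\times x+\nabla\phi$ with $\phi$ quadratic. Then

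$$
\Delta_{pq}(\pi)=\big(\phi(m)-\tfrac12\phi(p)-\tfrac12\phi(q)\big)\nabla\varphi_m ,
$$

so $\Delta_{pq}(f)\equiv\Delta_{pq}(f-\pi)$.

If $\omega_{pq}$ meets $\partial\Omega$, the Lipschitz property gives $|D\setminus\Omega|\ge c|D|$. Since $\pi$ is affine and $f=0$ outside $\Omega$,

$$
\|\pi\|_{L^2(D)}\le C\|\pi\|_{L^2(D\setminus\Omega)}\le C\theta_{pq},
$$

and hence $\|f\|_{L^2(D)}\le C\theta_{pq}$.

In both cases $\Delta_{pq}(f)\equiv\sum_Ex_Ew_E$, where the sum runs over the new edges of the bisection and

$$
\sum_E\frac{x_E^2}{|E|}\le C|pq|^{-2}\theta_{pq}^2 .
$$

It remains to sum these bounds. This is the $L^2$ case of Dorronsoro's estimate [6], and we include the short argument. Fix $r=2^{-j}h_0$ and write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\xi|\le1/r$. For $r/2<|pq|\le r$,

$$
\theta_{pq}\le Cr^2\|\nabla^2f_1\|_{L^2(D)}+\|f_2\|_{L^2(D)} .
$$

The balls of the contributing bisections at this scale have bounded overlap by Lemma 4.5(a). Plancherel's theorem therefore gives

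$$
\sum_{pq}|pq|^{-2}\theta_{pq}^2\le C\int_{\mathbb R^3}\sum_r\min\{r^2|\xi|^4,r^{-2}\}\,|\hat f(\xi)|^2\,d\xi\le C\|\nabla f\|_{L^2}^2\le C\|v\|_a^2 .
$$

Adding the three parts of (A.1) proves the lemma. ∎
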